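\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}

\title{A short proof of consensus and flocking for Hegselmann-Krause and
Cucker-Smale type models with finite total repulsion time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the consensus theorem of Continelli and
Pignotti for a Hegselmann-Krause model in which attraction and repulsion
alternate in time. The influence function is positive, bounded and continuous,
and it need not be symmetric. The proof consists of one estimate, applied twice,
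for the distance of the agents from an auxiliary moving point. It needs only
that the repulsive intervals have finite total length, which is weaker than the
original hypotheses, and it gives exponential convergence. Under the same
condition, the estimate also yields exponential flocking for the Cucker-Smale
model, if the influence function depends on the distance only and its running
minimum is not integrable.
\end{abstract}

\section{Introduction}

The Hegselmann-Krause model \cite{HK} and the Cucker-Smale model \cite{CS} are
two basic examples of multiagent systems. In the first, each agent moves its
opinion toward those of the others, and one asks whether a consensus is reached.
In the second, the same rule acts on the velocities, and one asks whether a
flock is formed. For purely attractive interaction, both questions are surveyed
in \cite{MT}.

Several works allow the attraction to be switched off at certain times (see e.g.\
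\cite{BF,CPlack,ABR,CCP}). Time-dependent weights of both signs appear in
\cite{JKL}. The synchronization criterion given there in Theorem 3.6 assumes a
bounded solution, and a dominance condition at almost every large time.

Continelli and Pignotti \cite{CP} considered agents that all attract each other
on some time intervals and all repel each other on the remaining ones. Their
main theorem \cite[Theorem 2.1]{CP} gives consensus for a positive, bounded,
continuous influence function, under three conditions on the lengths of the
intervals. Its proof, the only one known to us, rests on nine preliminary lemmas
and propositions. These give forward and backward maximum principles, a bound on
the opinions, a contraction factor for each attractive interval and an expansion
factor for each repulsive one. All our references to \cite{CP} are to the arXiv
version of November 2023.

Our purpose is to prove this theorem from one lemma, which uses only the
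triangle inequality and Gronwall's inequality. We introduce a point $\xi(t)$
that relaxes toward the mean opinion at a rate $c$, and we estimate the distance
of the agents from it. Any nonnegative lower bound for the influence function
along the solution is an admissible rate. The choice $c=0$ shows that the
opinions are bounded. This makes a positive rate admissible, and the same
estimate then gives consensus. The only property of the intervals that enters is
that the repulsive ones have finite total length. This follows from the
hypotheses of \cite{CP}, so their theorem is recovered in full, with an
exponential rate.

The argument may also be compared with the standard one for attractive systems
\cite[Proposition 2.1 and Theorem 2.2]{MT}. There, boundedness and contraction
come from two differential inequalities, one for the largest norm and one for
the diameter, and each would need a counterpart on the repulsive intervals. Here
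one computation covers both properties and both signs. We do not differentiate a
norm or a maximum, select an extremal pair of agents, or project onto a
direction.

The ideas behind the lemma are classical. Shifting the diagonal of the
interaction matrix to make it nonnegative is the uniformization device for
Markov chains, also used in \cite[Section 2]{MT}. Removing a common part from
all the rows is Doeblin's argument (see \cite[Chapter 2]{St}, and \cite{Dob} for
Dobrushin's refinement); the point $\xi$ serves to absorb that part. The plan of
bounding the opinions first, in order to bound the influence function from
below, is that of \cite{CP}. For flocking we use a primitive of the influence
function, an idea of Ha and Liu \cite{HL}.

Section 2 describes the first order model and states the consensus theorem.
Section 3 contains the lemma, and Section 4 deduces the theorem from it. The
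other sections recover the remaining theorems of \cite{CP}. Section 5 treats
influence functions of the distance, Section 6 states the flocking theorem, and
Section 7 proves it.

\section{The Hegselmann-Krause model with a general influence function}

Let $N\ge2$, and let $x_i(t)\in\R^m$ be the opinion of agent $i$ at time $t$. We
write $|\cdot|$ for the Euclidean norm. Fix an increasing sequence
$\{t_n\}_{n\ge0}$ with $t_0=0$ and $t_n\to\infty$. Set $\alpha(0)=1$ and, for
$n\ge0$,
\[
\alpha(t)=\begin{cases}
1,& t\in(t_{2n},t_{2n+1}),\\
-1,& t\in[t_{2n+1},t_{2n+2}].
\end{cases}
\]
The model is
\begin{equation}\label{HK}
\dot x_i(t)=\alpha(t)\sum_{j\ne i}a_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr),
\qquad a_{ij}(t):=\frac{\psi(x_i(t),x_j(t))}{N-1},
\end{equation}
for $i=1,\dots,N$, with arbitrary initial opinions. The influence function
$\psi:\R^m\times\R^m\to\R$ is positive, bounded and continuous, and
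$K:=\|\psi\|_\infty$.

Throughout, a solution is continuous on $[0,\infty)$, is $C^1$ on each
$[t_n,t_{n+1}]$, and satisfies the equations away from the times $t_n$.
Solutions exist by Peano's theorem and the linear growth of the right-hand side.
Uniqueness is not needed.

The diameter of the opinions and the total repulsion time are
\[
d(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
B:=\sum_{p=0}^\infty(t_{2p+2}-t_{2p+1})
=\frac12\int_0^\infty(1-\alpha(s))\,ds .
\]

\begin{defn}
\emph{Convergence to consensus} means that $d(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{cons}
Let $\psi$ be positive, bounded and continuous, and assume $B<\infty$. Then
every solution of \eqref{HK} converges to consensus. More precisely,
\begin{equation}\label{decay}
d(t)\le 2e^{4KB-\gamma t}\,d(0),\qquad\forall t\ge0,
\end{equation}
where
\[
\gamma:=\min_{|y|,|z|\le R}\psi(y,z)>0,\qquad R:=e^{4KB}\max_i|x_i(0)|.
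\]
\end{thm}

\begin{rem}\label{compare}
Theorem \ref{cons} contains \cite[Theorem 2.1]{CP}. With
$\tau_p:=t_{2p+2}-t_{2p+1}$, that result assumes
\begin{equation}\label{old}
\tau_p<\frac{\ln2}{K}\quad\forall p\ge0,\qquad
\sum_{p=0}^\infty\ln\frac{e^{K\tau_p}}{2-e^{K\tau_p}}<\infty,
\end{equation}
and a third condition \cite[(2.9)]{CP} on the attractive intervals. Since
$0<2-e^{K\tau_p}\le1$, the $p$-th term of the series is at least $K\tau_p$.
Hence \eqref{old} implies $B<\infty$, and the third condition is not needed.
\end{rem}

\section{Preliminaries}

The following lemma concerns a linear system with given coefficients, so it
applies to opinions and to velocities alike.

\begin{lem}\label{key}
Assume $B<\infty$. Let $y_1,\dots,y_N:[0,\infty)\to\R^m$ solve
\[
\dot y_i=\alpha\sum_{j\ne i}a_{ij}(y_j-y_i),
\]
where the $a_{ij}$ are continuous, and let $c$ be a continuous function with
\begin{equation}\label{bounds}
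0\le c(t)\le(N-1)a_{ij}(t)\le K,\qquad\forall t\ge0,\ \forall i\ne j.
\end{equation}
Let $\xi$ be the solution, with any prescribed $\xi(0)\in\R^m$, of the linear
equation
\[
\dot\xi=\frac cN\sum_{j=1}^N(y_j-\xi).
\]
Then, for all $t\ge0$,
\begin{equation}\label{est}
\max_i|y_i(t)-\xi(t)|\le
\exp\Bigl(4KB-\int_0^tc(s)\,ds\Bigr)\max_i|y_i(0)-\xi(0)|.
\end{equation}
\end{lem}

\begin{proof}
Set $u_i(t):=e^{2Kt}(y_i(t)-\xi(t))$ and $U:=\max_i|u_i|$. Away from the times
$t_n$,
\begin{align*}
\dot u_i
&=2Ku_i+\alpha\sum_{j\ne i}a_{ij}(u_j-u_i)-\frac cN\sum_{j=1}^Nu_j\\
&=\sum_{j\ne i}\Bigl[a_{ij}-\frac cN\Bigr]u_j
 +\Bigl[2K-\frac cN-\sum_{j\ne i}a_{ij}\Bigr]u_i
 -(1-\alpha)\sum_{j\ne i}a_{ij}(u_j-u_i).
\end{align*}
By \eqref{bounds} we have $a_{ij}\ge c/N$, $c\le K$ and
$\sum_{j\ne i}a_{ij}\le K$. So the $N$ coefficients in square brackets are
nonnegative, and the last term has norm at most $2K(1-\alpha)U$. Those
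coefficients add up to $2K-c$, and therefore
\[
|\dot u_i|\le gU,\qquad g:=2K-c+2K(1-\alpha)\ge0.
\]
Integrating and then taking the maximum over $i$ gives
$U(t)\le U(0)+\int_0^tg(s)U(s)\,ds$. By Gronwall's inequality,
\[
U(t)\le U(0)\exp\Bigl(\int_0^tg(s)\,ds\Bigr)
\le U(0)\exp\Bigl(2Kt-\int_0^tc(s)\,ds+4KB\Bigr).
\]
Dividing by $e^{2Kt}$ gives \eqref{est}.
\end{proof}

\section{Proof of Theorem \ref{cons}}

\begin{proof}[Proof of Theorem \ref{cons}]
Apply Lemma \ref{key} to $y_i=x_i$ with $c\equiv0$ and $\xi\equiv0$. This gives
$|x_i(t)|\le R$ for all $i$ and $t$. Hence $(N-1)a_{ij}(t)\ge\gamma$, and
$\gamma>0$ because it is the minimum of a positive continuous function on a
compact set. We may thus apply the lemma again, with $c\equiv\gamma$ and
$\xi(0)=x_1(0)$, to get
\[
d(t)\le2\max_i|x_i(t)-\xi(t)|\le2e^{4KB-\gamma t}\,d(0).\qedhere
\]
\end{proof}

\begin{rem}\label{exprem}
Under assumptions that include $B<\infty$, \cite[Theorem 4.1]{CP} states that
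\[
d(t)\le e^{-\gamma\left(t-\frac{\ln2}{K}-T\right)}d(0)
\]
for some $\gamma,T>0$ independent of $N$. This follows from \eqref{decay} with
$T:=(\ln2+4KB)/\gamma$. Our constants depend only on $\psi$, $B$ and
$\max_i|x_i(0)|$.
\end{rem}

\begin{rem}
In place of $R$, the bound \cite[(3.14)]{CP} has the smaller radius
$e^{KB}\max_i|x_i(0)|$, but the opinions can leave that ball. Take $N=2$, $m=1$,
$\psi\equiv1$ and $x_1(0)=-x_2(0)=1$, so that
$x_1(t)=\exp(-2\int_0^t\alpha(s)\,ds)$. Let $t_1=1/10$ and $t_2=3/5$. Let each
later attractive interval have length $1$, and let the later repulsive intervals
have total length $1/10$. Then $x_1(t_2)=e^{4/5}>e^{3/5}=e^{KB}$. By Remark
\ref{compare}, the statement of \cite[Theorem 2.1]{CP} is not affected.
\end{rem}

\section{A particular case: influence depending on the distance}

Suppose that $\psi(y,z)=\tilde\psi(|y-z|)$, where $\tilde\psi:[0,\infty)\to\R$
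is positive, bounded and continuous. Then $K=\|\tilde\psi\|_\infty$, and the
running minimum
\[
\Psi(r):=\min_{0\le s\le r}\tilde\psi(s)
\]
is positive, continuous and nonincreasing. In this case the rate can be
expressed through the initial diameter.

\begin{cor}\label{radial}
Let $\psi$ be as above and assume $B<\infty$. Then every solution of \eqref{HK}
satisfies \eqref{decay} with $\gamma$ replaced by
$\Psi\bigl(2e^{4KB}d(0)\bigr)$.
\end{cor}

\begin{proof}
The system is translation invariant, so we may assume $x_1(0)=0$. In Theorem
\ref{cons} we then have $R\le e^{4KB}d(0)$ and
$\gamma\ge\Psi(2R)\ge\Psi\bigl(2e^{4KB}d(0)\bigr)$.
\end{proof}

As in Remarks \ref{compare} and \ref{exprem}, this gives
\cite[Theorems 5.1 and 5.2]{CP}.

\section{The Cucker-Smale model with alternating attraction and repulsion}

Keep $\alpha$, $B$, $\tilde\psi$, $K$ and $\Psi$ as above. Now
$x_i(t),v_i(t)\in\R^m$ are the position and velocity of agent $i$, and
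\begin{equation}\label{CS}
\dot x_i=v_i,\qquad
\dot v_i=\alpha\sum_{j\ne i}a_{ij}(v_j-v_i),\qquad
a_{ij}:=\frac{\tilde\psi(|x_i-x_j|)}{N-1},
\end{equation}
for $i=1,\dots,N$, with arbitrary initial data. The velocity equation displayed
in \cite[Section 6]{CP} has $x_j-x_i$ in place of $v_j-v_i$. We read this as a
misprint, since the computations in \cite[Section 7]{CP} use the velocity
differences. Set
\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad
d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
\]

\begin{defn}
\emph{Asymptotic flocking} means that $d_X$ is bounded on $[0,\infty)$ and
$d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{flock}
Let $\tilde\psi$ be positive, bounded and continuous. Assume $B<\infty$ and
\begin{equation}\label{tail}
\int_0^\infty\Psi(r)\,dr=\infty.
\end{equation}
Then asymptotic flocking holds for every solution of \eqref{CS}. More precisely,
set $C:=2e^{4KB}d_V(0)$ and use \eqref{tail} to choose $d^*>d_X(0)$ with
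$\int_{d_X(0)}^{d^*}\Psi(r)\,dr\ge C$. Then
\[
d_X(t)\le d^*,\qquad d_V(t)\le Ce^{-\Psi(d^*)t},\qquad\forall t\ge0.
\]
\end{thm}

\begin{rem}
In \cite[Theorem 6.1]{CP}, flocking is obtained from \eqref{tail}, \eqref{old}
and the condition $t_{2n+1}-t_{2n}>1/K$ for all $n$. Since \eqref{old} implies
$B<\infty$, that result is contained in Theorem \ref{flock}.
\end{rem}

\section{Proof of the flocking result}

\begin{proof}[Proof of Theorem \ref{flock}]
Define
\[
\rho(t):=d_X(0)+\int_0^td_V(s)\,ds,\qquad c(t):=\Psi(\rho(t)),\qquad
I(t):=\int_0^tc(s)\,ds.
\]
Integrating $\dot x_i-\dot x_j=v_i-v_j$ shows that $d_X\le\rho$, so the
continuous function $c$ satisfies \eqref{bounds}. Lemma \ref{key}, with
$y_i=v_i$ and $\xi(0)=v_1(0)$, gives
\begin{equation}\label{dV}
d_V(t)\le2\max_i|v_i(t)-\xi(t)|\le Ce^{-I(t)}.
\end{equation}
Since $\dot\rho=d_V$ and $\dot I=c$, it follows that
\[
\int_{d_X(0)}^{\rho(t)}\Psi(r)\,dr=\int_0^tc(s)\,d_V(s)\,ds
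\le C\int_0^tc(s)e^{-I(s)}\,ds=C\bigl(1-e^{-I(t)}\bigr)\le C.
\]
As $\Psi>0$, the choice of $d^*$ forces $d_X(t)\le\rho(t)\le d^*$ for all
$t\ge0$. Hence $c\ge\Psi(d^*)$, and \eqref{dV} gives
$d_V(t)\le Ce^{-\Psi(d^*)t}$.
\end{proof}

\end{document}
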